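\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Pi}}
\newcommand{\Gb}{\overline{G}}

\begin{document}
\title[Tail-Optimal Scheduling in Tempered Queues]{Tail-Optimal Scheduling in Tempered Queues with Multiple Arrivals and Known Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far preemptive scheduling can lower the response time tail of a stable tempered Erlang queue with multiple arrivals, when service requirements are known on arrival. Let $\alpha$ and $\theta$ be the stability index and the tempering parameter of the clock, and let $\gamma$ be the decay rate of the workload. There is a phase transition at $\theta^\alpha=\gamma$. For $\theta^\alpha\ge\gamma$, an explicit boost policy has the least tail constant, which we compute. For $0<\theta^\alpha<\gamma$, the infimum of the tail constants is the value of an average cost control problem, and it is attained neither by a boost policy nor by the shortest remaining processing time rule. For $\theta=0$, the latter rule is optimal. We also treat the queue with bounded Poisson batches and no time change. For every service distribution with a finite exponential moment, no policy improves on the boost policy of Yu and Scully by a fixed factor at all large delays. This removes Cram\'er's condition, which tempered service times can violate.
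\end{abstract}

\maketitle

\section{Introduction}
In the Erlang queue, customers arrive in a Poisson stream and each of them requires $k$ exponential phases of service. Running a Markovian queue on a random clock introduces long pauses and memory while keeping the model tractable. Cahoy \textit{et al.} (2015) did this for the $M/M/1$ queue with an inverse stable subordinator. Ascione \textit{et al.} (2020) treated the Erlang queue, and Pote and Kataria (2025) allowed several customers to arrive together. For other queues with Mittag-Leffler inter-event times, see Butt \textit{et al.} (2023), Georgiou \textit{et al.} (2025), and Ascione and Caputo (2026).

Dhillon and Kataria (2025) took the clock to be an inverse tempered stable subordinator. They proposed the resulting queue, which lies between the Markovian and fractional ones, as a model for system design and resource allocation. Their results concern its state probabilities, mean length, busy period and a conditional waiting time, all under first-come first-served (FCFS) service. For design, one would like to know how rare long delays can be made, and by which order of service.

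For the ordinary $M/G/1$ queue, the answer depends on the service distribution (see Boxma and Zwart (2007), Wierman and Zwart (2012)). For regularly varying service times, the shortest remaining processing time (SRPT) rule is tail-optimal. For light-tailed service times, FCFS has the best decay rate (see Stolyar and Ramanan (2001)), but Grosof \textit{et al.} (2021) showed that its leading constant can be lowered. Yu and Scully (2024) found the least constant. It is attained by a \textit{boost policy}, which treats small customers as if they had arrived earlier. Harlev \textit{et al.} (2025) and Charlet and Van Houdt (2026) studied schedulers with less information. These results on the leading constant assume single Poisson arrivals and independent service times in class I of Abate and Whitt (1997), which guarantees Cram\'er's condition.

Tempering takes us outside this theory in two ways. A tempered clock makes the inter-arrival and service times dependent, and one long pause of the clock can delay customers even in a short queue. Also, tempered service times need not satisfy Cram\'er's condition.

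In this paper, we address both points. Throughout, the queue is stable, batches are bounded, and the size of a customer, that is, its service requirement before the time change, is known on arrival. Policies are preemptive, non-idling and non-anticipating, and they restart in each busy period. The tail constant of a policy is the upper limit of its response time tail divided by a common normalizing function. Suppose that the sizes satisfy Cram\'er's condition \eqref{cramer} with exponent $\gamma$, as Erlang sizes always do. For a clock with stability index $\alpha$ and tempering parameter $\theta$, we prove the following.

(i) If $\theta^\alpha\ge\gamma$, the least tail constant is attained by serving the customer with the smallest value of
\begin{equation*}
\text{arrival time}-\frac1r\log\frac{1}{1-e^{-\gamma\cdot\text{size}}},\qquad r=\theta-(\theta^\alpha-\gamma)^{1/\alpha},
\end{equation*}
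where arrival times are read after the time change. We give a formula for this constant. The critical case $\theta^\alpha=\gamma$, in which the tail is not purely exponential, is included.

(ii) If $0<\theta^\alpha<\gamma$, the infimum of the tail constants equals the value of an average cost control problem with an explicit cost rate. We do not solve that problem in closed form. We show that for Erlang sizes neither SRPT nor any boost policy attains the infimum.

(iii) If $\theta=0$, which is the fractional queue, SRPT has the least tail constant.

We then remove the time change and drop Cram\'er's condition. For every size distribution with a finite exponential moment, we prove that no policy improves on the boost policy of Yu and Scully (2024) by a fixed factor at all large delays. No regularity of the tail is needed for this. Under a mild regularity condition on the workload, we also obtain the least tail constant.

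Boost policies, the tagged customer bound in Lemma \ref{lemboost}, and the idea of comparing with a schedule that may serve customers before they arrive are due to Yu and Scully (2024). Our lower bounds charge a cost to every unit of work, as in the mean busy time relaxation of deterministic scheduling (see Goemans \textit{et al.} (2002)). This gives an inequality for all convex costs which survives the time change. Without Cram\'er's condition, exponential moments may stay bounded up to the decay rate and then do not reveal the tail constant. In that case we use costs that concentrate near a large delay.

In Section \ref{sec2}, we collect facts on the clock and the workload. In Section \ref{sec3}, we define the policies and prove the comparison inequality. Section \ref{sec4} contains (i), and Section \ref{sec5} contains (ii) and (iii). In Section \ref{sec6}, we treat the queue without time change.

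\section{Preliminaries}\label{sec2}
Here, we fix the notation and record the results that are needed later.

\subsection{Tempered stable subordinator and its inverse}
Let $0<\alpha<1$ and $\theta\ge0$. Let $\{D(v)\}_{v\in\mathbb{R}}$, $D(0)=0$, be a two-sided subordinator with Laplace exponent $\Psi(z)=(z+\theta)^\alpha-\theta^\alpha$. It has no drift, and its L\'evy measure is
\begin{equation*}
\Pi(\dd x)=e^{-\theta x}h(x)\,\dd x,\qquad h(x)=\frac{\alpha x^{-1-\alpha}}{\Gamma(1-\alpha)},\quad x>0.
\end{equation*}
Its inverse is $Y(t)=\inf\{v:D(v)>t\}$. For $v\ge0$ and $0\le z\le\theta$, we have
\begin{equation*}
\E e^{zD(v)}=e^{v\kappa(z)},\qquad \kappa(z)=\theta^\alpha-(\theta-z)^\alpha.
\end{equation*}
Weighting the law of $D$ on $[0,N]$ by $e^{zD(N)-\kappa(z)N}$ changes $\theta$ to $\theta-z$. All exponential moments of $Y(1)$ are finite, because $\Pr(Y(1)>v)\le e^{z-v\Psi(z)}$ for all $z>0$.

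For $v>0$, the density of $D(v)$ is $e^{\theta^\alpha v-\theta x}p_v(x)$, where $p_v$ is the one-sided stable density. The latter is positive on $(0,\infty)$ and satisfies $p_v(x)\sim vh(x)$ as $x\to\infty$ (see Sato (1999), Section 14). By scaling, $p_v(x)\le C_0vh(x)$ for a constant $C_0$. Put $\Pb(t)=\Pi((t,\infty))$, with $\Pb(t)=\infty$ for $t\le0$. Then,
\begin{equation}\label{Dtail}
\Pr(D(v)>t)\le C_0ve^{\theta^\alpha v}\,\Pb(t),\qquad \lim_{t\to\infty}\frac{\Pr(D(v)>t)}{\Pb(t)}=ve^{\theta^\alpha v}.
\end{equation}
The function $\Pb(t)$ is asymptotic to a multiple of $t^{-1-\alpha}e^{-\theta t}$ if $\theta>0$, and of $t^{-\alpha}$ if $\theta=0$. Hence, for $x\ge0$,
\begin{equation}\label{Pishift}
\lim_{t\to\infty}\frac{\Pb(t-x)}{\Pb(t)}=e^{\theta x},\qquad \min\{1,\Pb(t-x)\}\le C_1e^{(\theta+1)x}\,\Pb(t),\quad t\ge1.
\end{equation}

The jumps of $D$ form a Poisson process. So, by the Harris inequality, an increasing and a decreasing square integrable functional of these jumps have non-positive covariance (see Last and Penrose (2018), Theorem 20.4).

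\subsection{Queue with multiple arrivals}
Batches of $i$ customers arrive at Poisson rate $\lambda_i$, $i=1,2,\dots,l$. Put $\Lambda=\sum_i\lambda_i>0$ and $\lambda=\sum_ii\lambda_i$. The sizes of customers are independent copies of a positive random variable $S$, and we always assume that $\rho=\lambda\E S<1$. Let $X$ be the total size of a batch and $\{W(v)\}_{v\in\mathbb{R}}$ be the stationary right-continuous workload. If $W$ has the law of $W(0)$ and is independent of $X$, the Pollaczek-Khinchine formula states that
\begin{equation}\label{PK}
\E(\psi(W);W>0)=\Lambda\E\int_0^X\psi(W+y)\,\dd y,\qquad \psi\ge0.
\end{equation}
For $z>0$, the moment $\E e^{zW}$ is finite if and only if $\Lambda(\E e^{zX}-1)<z$. By Cram\'er's condition we mean that
\begin{equation}\label{cramer}
\Lambda(\E e^{\gamma X}-1)=\gamma\quad\text{and}\quad \E e^{\gamma'X}<\infty\quad\text{for some }0<\gamma<\gamma'.
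\end{equation}
It implies that
\begin{equation}\label{CL}
\Pr(W>x)\sim C_We^{-\gamma x},\qquad C_W=\frac{1-\rho}{\Lambda\E(Xe^{\gamma X})-1}.
\end{equation}
For these results, see Asmussen (2003). If $S$ is the sum of $k$ exponential phases of rate $k\mu$, then \eqref{cramer} holds, and $\gamma$ is the root in $(0,k\mu)$ of
\begin{equation*}
\sum_{i=1}^l\lambda_i\Big(\Big(\frac{k\mu}{k\mu-\gamma}\Big)^{ik}-1\Big)=\gamma.
\end{equation*}

\subsection{Tempered Mittag-Leffler survival function}
Let $0<\gamma\le\theta^\alpha$, and let $r=\theta-(\theta^\alpha-\gamma)^{1/\alpha}$, so that $\kappa(r)=\gamma$. Define
\begin{equation*}
q(t)=\E e^{-\gamma Y(t)},\quad t\ge0.
\end{equation*}
This is the tail of $D$ evaluated at an independent exponential time of rate $\gamma$. Thus,
\begin{equation}\label{qlap}
\int_0^\infty ze^{zt}q(t)\,\dd t=\frac{\kappa(z)}{\gamma-\kappa(z)},\quad 0<z<r.
\end{equation}
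A series for $q$ is given in Theorem 4.3 of Dhillon and Kataria (2025), with $\gamma$ in place of the arrival rate.

\begin{lemma}\label{lemq}
Let $N>0$ and $\gamma'>\gamma$. As $t\to\infty$,
\begin{equation}\label{L1}
M_t:=\frac{\E(e^{-\gamma Y(t)}\mid D(v),\,0\le v\le N)}{q(t)}\longrightarrow e^{rD(N)-\gamma N}\quad\text{in }L^1.
\end{equation}
Also, $\Pr(Y(t)\le N)=o(q(t))$, $\E e^{-\gamma'Y(t)}=o(q(t))$, and
\begin{equation*}
q(t)\sim\begin{cases}\dfrac{\gamma}{r\kappa'(r)}\,e^{-rt},&\theta^\alpha>\gamma,\\[2ex] \dfrac{\gamma}{\theta\Gamma(\alpha)}\,t^{\alpha-1}e^{-\theta t},&\theta^\alpha=\gamma.\end{cases}
\end{equation*}
\end{lemma}
\begin{proof}
The Laplace transform of $q$ is $\Psi(z)/(z(\gamma+\Psi(z)))$. Since $\Psi$ is a complete Bernstein function, so is $\Psi/(\gamma+\Psi)$, and hence $q$ is completely monotone (see Schilling \textit{et al.} (2012), Chapters 6 and 7). In particular, $q$ is log-convex. So $-q'/q$ decreases to a limit, which equals $r$ by \eqref{qlap}. Therefore, $q(t-x)/q(t)\to e^{rx}$, and $e^{rt}q(t)$ is non-increasing. The asymptotic forms of $q$ now follow from \eqref{qlap} by Karamata's Tauberian theorem and the monotone density theorem (see Bingham \textit{et al.} (1987), Section 1.7).

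For $t>D(N)$, we have $M_t=e^{-\gamma N}q(t-D(N))/q(t)$. Thus, the convergence in \eqref{L1} holds almost surely. Both sides have mean one, so Scheff\'e's lemma gives convergence in $L^1$. It follows that
\begin{equation*}
\Pr(Y(t)\le N)\le e^{\gamma N}q(t)\,\E(M_t;D(N)\ge t)=o(q(t)).
\end{equation*}
Finally, $\E e^{-\gamma'Y(t)}\le\Pr(Y(t)\le N)+e^{-(\gamma'-\gamma)N}q(t)$, and $N$ is arbitrary.
\end{proof}

\subsection{Localized costs}
For $p>\varepsilon>0$ and $M\ge0$, we call
\begin{equation}\label{tent}
c(t)=\min\big\{e^{(p+\varepsilon)t},\,e^{2\varepsilon M+(p-\varepsilon)t}\big\},\quad t\in\mathbb{R},
\end{equation}
the localized cost of rate $p$. It is increasing, $c(0)=1$, and $c(t)\uparrow e^{(p+\varepsilon)t}$ as $M\to\infty$. Moreover,
\begin{equation}\label{slope}
e^{py-\varepsilon|y|}\le\frac{c(t+y)}{c(t)}\le e^{py+\varepsilon|y|},\quad t,y\in\mathbb{R}.
\end{equation}

\section{Scheduling in the tempered queue with multiple arrivals}\label{sec3}
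Let $D$ be independent of the arrivals and sizes. We call $v$ the operational time and $D(v)$ the real time. The state of the tempered queue at real time $t$ is that of the underlying queue at time $Y(t)$. Thus, both arrivals and service stop during a jump of $D$. With Erlang sizes, $\theta>0$ and FCFS service, this is the model of Dhillon and Kataria (2025).

Let customer $j$ have size $S_j$ and operational arrival time $a_j$. A \textit{policy} $\pi$ prescribes the rates $\sigma_j(v)\ge0$ at which the customers present are served. These rates sum to one whenever the system is non-empty. They may depend on the arrivals, sizes and clock increments observed since the current busy period began, and on independent randomization. The same rule is applied afresh in every busy period. The workload and the busy periods do not depend on $\pi$.

If customer $j$ leaves at operational time $\tau_j$, its response time is $D(\tau_j)-D(a_j)$. Let $T_\pi$ be the response time of a typical customer, so that $\Pr(T_\pi>t)$ is the long-run fraction of customers whose response time exceeds $t$. We place the batch of this tagged customer at time $0$ and omit its index. The other batches and the clock keep their original laws.

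Let $\{\mathcal{G}_v\}$ be the usual augmentation of the filtration generated by all arrivals, sizes and randomization, together with the clock increments up to time $v$. Arrival and departure times are predictable for it, so almost surely none of them is a jump time of $D$.

First, we bound the cost of a customer by a cost spread over its service.

\begin{lemma}\label{lemlayer}
Let $0<z\le\theta$. Suppose that customer $j$ is present at a stopping time $a$ with remaining size $s>0$. Then, under any policy,
\begin{equation*}
\E\big(e^{z(D(\tau_j)-D(a))}\mid\mathcal{G}_a\big)\ge\frac{\kappa(z)}{1-e^{-\kappa(z)s}}\,\E\Big(\int_a^\infty e^{z(D(v)-D(a))}\sigma_j(v)\,\dd v\Bigm|\mathcal{G}_a\Big).
\end{equation*}
\end{lemma}
\begin{proof}
For $0<y<s$, let $\tau(y)$ be the first time at which the remaining size is $y$. It is a stopping time and $\tau_j\ge\tau(y)+y$. By the strong Markov property,
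\begin{equation*}
e^{-\kappa(z)y}\,\E\big(e^{z(D(\tau_j)-D(a))}\mid\mathcal{G}_a\big)\ge\E\big(e^{z(D(\tau(y))-D(a))}\mid\mathcal{G}_a\big).
\end{equation*}
Integration over $y\in(0,s)$ completes the proof.
\end{proof}

\subsection{Boost policies}
Let $b:(0,\infty)\to[0,\infty)$ be measurable, and put $u_j=D(a_j)-b(S_j)$. We say that $i$ precedes $j$, and write $i\prec j$, if $u_i<u_j$. Ties occur only within a batch, almost surely. They are broken in favour of the smaller size, and then by a fixed labelling. The \textit{boost policy} with boost function $b$ preemptively serves the first customer present in this order. We denote its response time by $T_b$. A constant $b$ serves the batches in order of arrival.

In the rest of this section, $b$ is positive and non-increasing. All that follows in this section also holds, with the same proofs, for the clock $D(v)=v$.

For the tagged customer, put $B=b(S)$ and $\xi=-Y(-B)>0$. Let $U$ be the total size of the tagged customer and of those in its batch who precede it. A batch is ordered by size, and its intervals $(U-S,U]$ partition $(0,X]$. Hence,
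\begin{equation}\label{batch}
U\le lS,\qquad \lambda\E\int_0^S\psi(U-y)\,\dd y=\Lambda\E\int_0^X\psi(y)\,\dd y,\quad\psi\ge0,
\end{equation}
and $\E e^{sU}\le l\,\E e^{sX}$ for $s\ge0$.

Let $W=W(-\xi)$. Let $V$ be the total size of the customers of other batches who arrive after time $-\xi$ and precede the tagged customer. Given the clock and the tagged batch, $W$ and $V$ depend on disjoint parts of the Poisson input. So $W$ has the stationary law and is independent of the clock, the tagged batch and $V$ jointly. The exponential formula for Poisson processes gives
\begin{equation}\label{Vmgf}
\E(e^{sV}\mid D,\text{ tagged batch})=\exp\int_{-\xi}^\infty g_s(D(v)+B)\,\dd v,\quad s\ge0,
\end{equation}
where, with the sum taken over one batch,
\begin{equation}\label{gdef}
g_s(x)=\Lambda\Big(\E\exp\Big(s\sum_iS_i\one\{b(S_i)>x\}\Big)-1\Big),\quad x\ge0.
\end{equation}
Note that $g_s$ is non-increasing.

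\begin{lemma}\label{lemboost}
Under the boost policy, $\tau\le(W-\xi)^++V+U$.
\end{lemma}
\begin{proof}
The tagged customer and its predecessors have priority over all others. They include everyone present at time $-\xi$, and their work from that time onwards totals $W+V+U$. At least $\min\{W,\xi\}$ of it is done by time $0$. During $(0,\tau)$, the server does no other work.
\end{proof}

\subsection{Comparison with a virtual schedule}
The next result compares an arbitrary policy with a virtual schedule which serves the customers one at a time in the order $\prec$.

\begin{lemma}\label{lemcomp}
Suppose that $V<\infty$ almost surely, and put $\omega=W-\xi+V+U$. Let $\varphi$ be convex, non-decreasing and zero on $(-\infty,0]$. Then, for every policy,
\begin{equation*}
\E\int_0^\infty\varphi(D(v)+B)\,\sigma(v)\,\dd v\ge\E\int_0^S\varphi(D(\omega-y)+B)\,\dd y.
\end{equation*}
\end{lemma}
\begin{proof}
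We work in the stationary system. For a customer $j$ and a level $u\in\mathbb{R}$, define
\begin{align*}
\omega_j&=Y(u_j)+W(Y(u_j))+\sum_{i\preceq j,\ a_i>Y(u_j)}S_i,\\
Z(u)&=Y(u)+W(Y(u))+\sum_{u_i\le u,\ a_i>Y(u)}S_i.
\end{align*}
For the tagged customer, $\omega_j$ is $\omega$. Since $b>0$, the first sum always includes $j$. For $v\le v'$, we have
\begin{equation*}
v'+W(v')\ge v+W(v)+\sum_{v<a_i\le v'}S_i.
\end{equation*}
It follows that $\omega_i\le\omega_j-S_j$ if $i\prec j$, and that $\omega_j\le Z(u)$ if $u_j\le u$. Thus, the intervals $I_j=(\omega_j-S_j,\omega_j]$ are disjoint, and those with $u_j\le u$ lie in $(-\infty,Z(u)]$.

Every customer who has arrived by time $Y(u)$ has $u_j\le u$. So, at time $Y(u)$, the customers with $u_j\le u$, including those yet to arrive, have total remaining size $Z(u)-Y(u)$. This work is done at a rate of at most one. Let $\varphi'$ be the left derivative. The function $v\mapsto\varphi'(D(v)-u)$ is non-decreasing and vanishes for $v<Y(u)$. Therefore,
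\begin{equation}\label{level}
\sum_{u_j\le u}\int\varphi'(D(v)-u)\sigma_j(v)\,\dd v\ge\int_{Y(u)}^{Z(u)}\varphi'(D(v)-u)\,\dd v\ge\sum_{u_j\le u}\int_{I_j}\varphi'(D(v)-u)\,\dd v.
\end{equation}

Write either of the two sums as $\sum_jF_j(u)$, where $F_j(u)=0$ for $u<u_j$. By stationarity, $\E\sum_{m<a_j\le m+1}\int_{D(n)}^{D(n+1)}F_j(u)\,\dd u$ depends on the integers $m$ and $n$ only through $n-m$. Summing over $m$ with $n=0$, and over $n$ with $m=0$, we get
\begin{equation*}
\E\int_0^{D(1)}\sum_jF_j(u)\,\dd u=\E\sum_{0<a_j\le1}\int_{u_j}^\infty F_j(u)\,\dd u.
\end{equation*}
Also, $\int_{u_j}^\infty\varphi'(D(v)-u)\,\dd u=\varphi(D(v)-u_j)$. Hence, integrating \eqref{level} over $(0,D(1))$ and taking expectations gives the assertion multiplied by $\lambda$.
\end{proof}

\section{Strong tempering}\label{sec4}
Here, $\theta^\alpha\ge\gamma$, and $r$ and $q$ are as in Lemma \ref{lemq}. We write $\widetilde{\E}$ for the expectation under which $\{D(v)\}_{v\ge0}$ has tempering parameter $\theta-r$, all else being unchanged.

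\begin{theorem}\label{thmstrong}
Assume \eqref{cramer} and $\theta^\alpha\ge\gamma$. Let
\begin{equation}\label{bopt}
b(s)=\frac1r\log\frac1{1-e^{-\gamma s}},\quad s>0.
\end{equation}
Then, for every policy $\pi$,
\begin{equation*}
\limsup_{t\to\infty}\frac{\Pr(T_\pi>t)}{q(t)}\ \ge\ \limsup_{t\to\infty}\frac{\Pr(T_b>t)}{q(t)}=C_W\Phi,
\end{equation*}
where $C_W$ is given in \eqref{CL} and, with $g_\gamma$ as in \eqref{gdef},
\begin{equation*}
\Phi=\widetilde{\E}\exp\Big(\gamma(U-\xi)+\int_{-\xi}^\infty g_\gamma(D(v)+B)\,\dd v\Big)\in(0,\infty).
\end{equation*}
\end{theorem}
\begin{proof}
For $0<N\le\infty$, put
\begin{equation*}
\Gamma_N=\exp\Big(\gamma(U-\xi)+\int_{-\xi}^Ng_\gamma(D(v)+B)\,\dd v\Big).
\end{equation*}
Then $\Gamma_N\uparrow\Gamma_\infty$. By \eqref{cramer}, we have $g_\gamma\le\gamma$, and so $\Gamma_N\le e^{\gamma(U+N)}$.

\textit{Step 1: Moments.} The function $g_{\gamma'}$ is bounded. Also, $b(s)>x$ if and only if $s<-\gamma^{-1}\log(1-e^{-rx})$. As batches are bounded, it follows that $g_\gamma(x)\le g_{\gamma'}(x)\le C_2e^{-rx}$ for a constant $C_2$.

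By the strong Markov property, the time that either half of $D$ spends in a given interval of length one is stochastically at most $Y(1)$. Split the following integrals according to the integer parts of $D(v)$ and of $D(v)+B$, respectively. Jensen's inequality with weights $(1-e^{-r})e^{-rn}$, $n\ge0$, then shows that for all $K>0$ both
\begin{equation*}
\E\exp\Big(K\int_0^\infty e^{-rD(v)}\dd v\Big)\quad\text{and}\quad\E\Big(\exp\Big(K\int_{-\xi}^0e^{-r(D(v)+B)}\dd v\Big)\Bigm|\text{tagged batch}\Big)
\end{equation*}
are at most $\E\exp(KY(1)/(1-e^{-r}))$. This bound is finite for every tempering parameter, and it tends to one as $K\to0$. The two halves of $D$ are independent. Thus, by \eqref{Vmgf}, $\E e^{\gamma'(V+U)}<\infty$ and $\Phi<\infty$. Moreover, the function
\begin{equation*}
\eta(x)=\E\exp\int_0^\infty g_\gamma(x+D(v))\,\dd v,\quad x\ge0,
\end{equation*}
is bounded and tends to one at infinity. The same bounds give the square integrability needed for the Harris inequality below.

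\textit{Step 2: Upper bound for the boost policy.} Fix $\delta>0$, and choose $x_0>0$ such that $\Pr(W\ge x)\le(C_W+\delta)e^{-\gamma x}$ for $x\ge x_0$. If $T_b>t$, then $\tau\ge Y(t)$. By Lemma \ref{lemboost}, either $V+U+x_0\ge Y(t)$, or $W\ge Y(t)+\xi-V-U>x_0$. Using the independence of $W$, \eqref{Vmgf} and Markov's inequality, we obtain
\begin{equation}\label{up1}
\Pr(T_b>t)\le(C_W+\delta)\,\E\big(\Gamma_\infty e^{-\gamma Y(t)}\big)+e^{\gamma'x_0}\,\E e^{\gamma'(V+U-Y(t))}.
\end{equation}

Adding a jump to $D$ at a positive time cannot increase $Y(t)$ or the right side of \eqref{Vmgf}. Apply the Harris inequality conditionally on the tagged batch and the negative half of $D$. It shows that the last expectation in \eqref{up1} is at most $\E e^{\gamma'(V+U)}\,\E e^{-\gamma'Y(t)}$, which is $o(q(t))$ by Lemma \ref{lemq}. Applied to the jumps after a finite time $N$, it gives
\begin{equation*}
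\E\big(\Gamma_\infty e^{-\gamma Y(t)}\big)\le q(t)\,\E\big(\Gamma_N\,\eta(D(N))\,M_t\big).
\end{equation*}
Here $\Gamma_N\eta(D(N))$ is bounded by a multiple of $e^{\gamma U}$, which is integrable and independent of the clock. So, by \eqref{L1}, the expectation on the right converges to $\widetilde{\E}(\Gamma_N\eta(D(N)))$ as $t\to\infty$. This tends to $\Phi$ as $N\to\infty$, by dominated convergence. As $\delta$ is arbitrary,
\begin{equation}\label{up2}
\limsup_{t\to\infty}\Pr(T_b>t)/q(t)\le C_W\Phi.
\end{equation}

\textit{Step 3: Lower bound for every policy.} Let $0<z<r$, and write $\kappa=\kappa(z)<\gamma$. By \eqref{bopt},
\begin{equation*}
e^{zB}(1-e^{-\kappa S})\le e^{rB}(1-e^{-\gamma S})=1.
\end{equation*}
So Lemma \ref{lemlayer} with $a=0$, followed by Lemma \ref{lemcomp} with $\varphi(t)=(e^{zt}-1)^+$, gives
\begin{equation}\label{low1}
\frac{\E e^{zT_\pi}}{\kappa}\ge\E\int_0^\infty e^{z(D(v)+B)}\sigma(v)\,\dd v\ge\E\int_0^Se^{z(D(\omega-y)+B)}\,\dd y-\E S.
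\end{equation}
Let $V_N$ be the part of $V$ that arrives by time $N$, and put $\Delta_y=V_N+U-\xi-y$. Then $\omega-y\ge W+\Delta_y$. The variables $W$ and $\Delta_y$ do not involve the clock after time $N$. On restricting to $\{W+\Delta_y\ge N\}$ and averaging over that part of the clock, we see that the expectation of the last integral in \eqref{low1} is at least
\begin{equation*}
\E\int_0^Se^{zB+zD(N)-\kappa N+\kappa\Delta_y}\;e^{\kappa W}\one\{W\ge N-\Delta_y\}\,\dd y.
\end{equation*}
Here $W$ is independent of the other variables. As $z\uparrow r$, \eqref{CL} gives $\E e^{\kappa W}\sim C_W\gamma/(\gamma-\kappa)$. In particular, $\E(e^{\kappa W};W\ge x)/\E e^{\kappa W}\to1$ for every fixed $x$. By Fatou's lemma and the identity $\int_0^Se^{rB-\gamma y}\,\dd y=1/\gamma$, we get
\begin{equation*}
\liminf_{z\uparrow r}\frac{\E e^{zT_\pi}}{\E e^{\kappa W}}\ge\E\big(e^{rD(N)-\gamma N}e^{\gamma(V_N+U-\xi)}\big)=\widetilde{\E}\,\Gamma_N.
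\end{equation*}
Let $N\to\infty$ and use \eqref{qlap}. This yields
\begin{equation*}
C_W\Phi\le\liminf_{z\uparrow r}\frac{\gamma-\kappa(z)}{\gamma}\,\E e^{zT_\pi}\le\limsup_{t\to\infty}\frac{\Pr(T_\pi>t)}{q(t)}.
\end{equation*}
The bound applies to the boost policy too, so equality holds in \eqref{up2}.
\end{proof}

\section{Weak tempering}\label{sec5}
When $\theta^\alpha<\gamma$, a long delay can be caused more cheaply by one large jump of the clock, which affects everyone present. The scheduler cannot foresee the jump. So it has to keep the queue, at all times, in a state where such a jump would do little harm. We first measure this harm.

Suppose that $n$ customers are present, with remaining sizes $s_1,\dots,s_n$. Let $x_1,\dots,x_n$ be their ages, that is, the real times elapsed since their arrivals. For an ordering of these customers, let $\bar s_j$ be the total remaining size of $j$ and of those placed before $j$. Define
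\begin{equation}\label{fdef}
f_z=\min_{\text{orderings}}\ \sum_{j=1}^n\exp\big(zx_j+\kappa(z)\bar s_j\big),\quad 0\le z\le\theta.
\end{equation}
It is continuous and non-decreasing in $z$, and $f_0=n$.

The index in the next result is that of Rothkopf (1966) with a negative discount rate, as in Yu and Scully (2024).

\begin{lemma}\label{lemindex}
Let $0<z\le\theta$. An ordering attains the minimum in \eqref{fdef} if and only if the indices $\iota_j=e^{zx_j}/(1-e^{-\kappa(z)s_j})$ are non-increasing along it. Further, if these customers are present at a stopping time $a$ and the $x_j$ are any $\mathcal{G}_a$-measurable numbers, then under any policy
\begin{equation*}
\E\Big(\sum_{j=1}^ne^{z(x_j+D(\tau_j)-D(a))}\Bigm|\mathcal{G}_a\Big)\ge f_z.
\end{equation*}
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(z)$. If $i$ is placed immediately before $j$, exchanging them lowers the sum in \eqref{fdef} by $e^{\kappa\bar s_j}(1-e^{-\kappa s_i})(1-e^{-\kappa s_j})(\iota_j-\iota_i)$. This proves the first claim.

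By Lemma \ref{lemlayer}, the conditional expectation in the second claim is at least that of
\begin{equation*}
\kappa\int_0^\infty\sum_{\iota_j>y}\int_a^\infty e^{z(D(v)-D(a))}\sigma_j(v)\,\dd v\,\dd y.
\end{equation*}
As $D$ is increasing, the inner sum is smallest, for every $y$ and every path, when the $n$ customers are served at once in order of non-increasing index. For that schedule, the conditional expectation is $\sum_j\iota_j(e^{\kappa\bar s_j}-e^{\kappa(\bar s_j-s_j)})=f_z$.
\end{proof}

Let $\E_\pi f_z$ be the stationary mean of $f_z$, in operational time, under the policy $\pi$. In this section, the tail constant of $\pi$ is
\begin{equation*}
\mathcal{C}(\pi)=\limsup_{t\to\infty}\frac{\Pr(T_\pi>t)}{\Pb(t)}.
\end{equation*}

\begin{theorem}\label{thmweak}
Assume \eqref{cramer} and $0\le\theta^\alpha<\gamma$. Then,
\begin{equation}\label{value}
\inf_\pi\mathcal{C}(\pi)=\frac1\lambda\inf_\pi\E_\pi f_\theta\in(0,\infty).
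\end{equation}
If $\theta=0$, then SRPT attains the infimum, and the value is the mean response time of SRPT in the queue without time change.
\end{theorem}
\begin{proof}
Put $\kappa=\theta^\alpha$.

\textit{Step 1: Lower bound.} We show that every policy satisfies
\begin{equation}\label{weaklow}
\lambda\,\mathcal{C}(\pi)\ge\E_\pi f_\theta.
\end{equation}
Fix $K>0$, and let $A_K$ be the event that all ages are at most $K$. Call a jump of $D$ \textit{marked} if its size $J$ exceeds $K$ and $A_K$ holds just before it. A customer is present at no more than one marked jump. If $\theta=0$, take $K=t$. The compensation formula gives $\lambda\Pr(T_\pi>t)\ge\Pb(t)\E_\pi(f_0;A_t)$, and \eqref{weaklow} follows.

Now let $\theta>0$, and let $c$ be the localized cost \eqref{tent} of rate $\theta$. Consider a customer $j$ who has age $x_j$ just before a marked jump at time $a$. By \eqref{slope}, the cost of its response time is at least $c(J)e^{(\theta-\varepsilon)(x_j+D(\tau_j)-D(a))}$. Thus, Lemma \ref{lemindex} and the compensation formula give
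\begin{equation}\label{weaklow2}
\lambda\E c(T_\pi)\ge\E_\pi(f_{\theta-\varepsilon};A_K)\int_K^\infty c\,\dd\Pi.
\end{equation}
Suppose that $\Pr(T_\pi>t)\le C\,\Pb(t)$ for all $t\ge t_0$, where $t_0\ge K$. Then,
\begin{equation*}
\E c(T_\pi)\le e^{(\theta+\varepsilon)t_0}+C\int_K^\infty c\,\dd\Pi.
\end{equation*}
The integral is finite, and it tends to infinity with $M$. Hence, $\lambda C\ge\E_\pi(f_{\theta-\varepsilon};A_K)$. Letting $K\to\infty$ and $\varepsilon\to0$ proves \eqref{weaklow}.

Under FCFS, the tagged customer leaves by the time $W(0)$, which is the workload just after its arrival. As $\kappa<\gamma$, we have
\begin{equation}\label{fcfsmom}
\E\big(W(0)e^{\kappa W(0)}\big)<\infty.
\end{equation}
So FCFS has a finite tail constant, by \eqref{Dtail}. Also, $\E_\pi f_\theta\ge\rho$. Therefore, both sides of \eqref{value} lie in $(0,\infty)$.

\textit{Step 2: A modified policy.} Let $\pi$ satisfy $\E_\pi f_\theta<\infty$. Consider a busy period $[0,L)$, and write $f(v)$ for the value of $f_\theta$ at time $v$ under $\pi$. Busy periods start at rate $\beta=\Lambda(1-\rho)$. Thus, $\E_\pi f_\theta=\beta\E\int_0^Lf(v)\,\dd v$. Likewise, for any policy $\pi'$, the quantity $\lambda\Pr(T_{\pi'}>t)/\beta$ is the expected number of customers in the busy period with response time above $t$. We call them \textit{late}.

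Fix $N>0$, and $H>0$ with $\Pb(H)\le1$. Let $\zeta$ be the smaller of $N$ and the time of the first jump larger than $H$. The policy $\pi'$ follows $\pi$ up to time $\zeta$. If $\zeta<L$, it then serves the customers present in an order that attains $f(\zeta-)$, and afterwards serves the later arrivals in order of arrival.

Let $n_N$ and $X_N$ be the number and the total size of the customers who arrive in $[0,N]$. Let $D_H$ be the clock with its jumps larger than $H$ removed. All exponential moments of $D_H(N)$ are finite. Before time $\zeta$, all ages are at most $D_H(N)$. Also,
\begin{equation}\label{fbound}
\bar s_j\le W(v)\le X_N,\qquad f(v)\le n_Ne^{\theta D(N)+\kappa X_N},\qquad v\le N,\ v<L.
\end{equation}
By \eqref{Pishift}, the passages to the upper limit below are dominated by a multiple of the integrable variable $n_N(1+X_N)e^{\kappa X_N+(\theta+1)D_H(N)}$. We divide the late customers into four groups.

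(a) \textit{Those who leave before $\zeta$.} Their expected number is at most $\E n_N\Pr(D_H(N)>t)$, which is $o(\Pb(t))$.

(b) \textit{Those who arrive after $\zeta$.} Such a customer leaves by time $a_j+W(a_j)$. By \eqref{Dtail}, their expected number is at most
\begin{equation*}
C_0\Pb(t)\,\E\sum_{\zeta<a_j<L}W(a_j)e^{\kappa W(a_j)}.
\end{equation*}
The sum over the whole busy period is integrable, by \eqref{fcfsmom}. So the expectation tends to zero when first $H\to\infty$ and then $N\to\infty$.

(c) \textit{Those present at $\zeta=N$.} Here, the response time of $j$ is $x_j$ plus an independent copy of $D(\bar s_j)$. By \eqref{Dtail} and \eqref{Pishift}, their expected number divided by $\Pb(t)$ has upper limit at most $C_0e_N$, where $e_N=\E(W(N)f(N);L>N)$.

We claim that $\liminf_{N\to\infty}e_N=0$. Choose $0<\delta<\gamma-\kappa$. For any $R>0$, we split according to whether $W(N)\le RN$ and use \eqref{fbound}. This gives
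\begin{equation*}
e_N\le RN\,\E(f(N);L>N)+e^{\kappa N-\delta RN}\,\E\big(n_NX_Ne^{(\kappa+\delta)X_N}\big).
\end{equation*}
The last expectation grows at most exponentially in $N$. So the second term tends to zero if $R$ is large enough. The first term has lower limit zero, because $N\mapsto\E(f(N);L>N)$ is integrable. This proves the claim.

(d) \textit{Those present at a jump at time $\zeta<N$.} By the compensation formula, their expected number is
\begin{equation*}
\E\int_0^{\min\{L,\zeta\}}\sum_jQ_{\bar s_j}(t-x_j)\,\dd v,\qquad Q_y(t)=\int_H^\infty\Pr(J+D(y)>t)\,\Pi(\dd J),
\end{equation*}
where $x_j$ and $\bar s_j$ refer to the state at time $v$ and to its optimal ordering. The function $Q_y$ is the tail of a measure of mass at most one, whose density at $x>H$ is
\begin{equation*}
e^{\kappa y-\theta x}\int_H^xh(J)p_y(x-J)\,\dd J.
\end{equation*}
The part of this integral over $J>x/2$ is at most $4h(x)$, and it is asymptotic to $h(x)$. The remaining part is at most $4C_0y\varepsilon_Hh(x)$, where $\varepsilon_H=\int_H^\infty h(J)\,\dd J$. Consequently,
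\begin{equation*}
\frac{Q_y(t)}{\Pb(t)}\le4e^{\kappa y}(1+C_0\varepsilon_Hy),\qquad\limsup_{t\to\infty}\frac{Q_y(t)}{\Pb(t)}\le e^{\kappa y}(1+4C_0\varepsilon_Hy).
\end{equation*}
So the expected number in this group, divided by $\Pb(t)$, has upper limit at most
\begin{equation*}
\E\int_0^Lf(v)\,\dd v+4C_0\varepsilon_H\,\E\int_0^{\min\{L,N\}}W(v)f(v)\,\dd v.
\end{equation*}
By \eqref{fbound}, the second term tends to zero as $H\to\infty$.

Now add the four bounds. Let $H\to\infty$, and then let $N\to\infty$ along a sequence with $e_N\to0$. We obtain $\lambda\inf_{\pi'}\mathcal{C}(\pi')\le\E_\pi f_\theta$. Together with \eqref{weaklow}, this proves \eqref{value}.

\textit{Step 3: The case $\theta=0$.} Here, $f_0$ is the number of customers present, which SRPT minimizes on every path (see Schrage (1968)). Under SRPT, the departure time $\tau$ is independent of the clock. So \eqref{Dtail}, dominated convergence and Little's law give $\mathcal{C}(\mathrm{SRPT})=\E\tau=\lambda^{-1}\E_{\mathrm{SRPT}}f_0$.
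\end{proof}

Next, we show that the policies which are optimal on the two sides of the range $0<\theta^\alpha<\gamma$ fail throughout it. In particular, for Erlang sizes the threshold in Theorem \ref{thmstrong} is sharp.

\begin{theorem}\label{thmfail}
Assume \eqref{cramer} and $0<\theta^\alpha<\gamma$. Suppose that $S$ has a positive density on $(0,\infty)$, as in the Erlang case. If $\pi$ is SRPT, or a boost policy with any boost function, then $\mathcal{C}(\pi)>\inf_{\pi'}\mathcal{C}(\pi')$.
\end{theorem}
\begin{proof}
We may assume that $\mathcal{C}(\pi)<\infty$. Under these policies, the customers present leave in their current priority order, and a jump of the clock does not alter this order. Let $f_z^\pi$ be the sum in \eqref{fdef} for this order. At a marked jump at time $a$, we have $\tau_j\ge a+\bar s_j$. So \eqref{weaklow2} holds with $f^\pi_{\theta-\varepsilon}$ in place of $f_{\theta-\varepsilon}$, and hence $\lambda\mathcal{C}(\pi)\ge\E_\pi f^\pi_\theta$.

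By \eqref{value}, it suffices to show that $f_\theta^\pi>f_\theta$ for a positive fraction of time. By Lemma \ref{lemindex}, this inequality holds whenever some customer has priority over one of strictly larger index. We produce such a pair from the first two batches of a busy period. Each event below has positive probability, as $D(v)$ has a positive density, and the pair persists for a positive operational time.

Suppose that $b$ is not almost everywhere constant. Then there are $\delta>0$ and sets $E_1$, $E_2$ of positive measure, bounded away from zero, such that $b(s')>b(s)+\delta$ for $s\in E_1$ and $s'\in E_2$. Let the sizes in the two batches lie in $E_1$ and $E_2$, respectively. Let the second batch arrive within real time $\delta$ of the first, at a moment when the workload is below $\frac12\inf E_2$. Its customers then have priority over one who is older and has a smaller remaining size, and therefore has a larger index.

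Suppose that $b$ is almost everywhere constant. Let the second batch arrive within real time one of the first, while some customer has remaining size above one. If the new sizes are small enough, the new customers have larger indices than that customer, but lower priority.

For SRPT, let the sizes in the two batches lie in $(3,4)$ and $(1,2)$, respectively. Let the second batch arrive within operational time one of the first, but after a sufficiently long real time. Its customers have higher priority and smaller indices.
\end{proof}

\begin{remark}
Let $\tau$ be the response time of SRPT in the queue without time change. It has a finite exponential moment, as it is bounded by the remaining busy period. By \eqref{Dtail} and the bound $f_\theta\ge f_0$, the value in \eqref{value} lies between $\E\tau$ and $\mathcal{C}(\mathrm{SRPT})=\E(\tau e^{\theta^\alpha\tau})$. So the relative loss from using SRPT vanishes as $\theta\downarrow0$.
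\end{remark}

\section{Tempered service times without time change}\label{sec6}
Here, $D(v)=v$, so the batches arrive in a Poisson stream in real time. We assume only that $\E e^{zS}<\infty$ for some $z>0$, and we define
\begin{equation*}
\gamma=\sup\{z\ge0:\E e^{zW}<\infty\}\in(0,\infty),\qquad\Gb(t)=\Pr(W>t).
\end{equation*}
By monotone convergence, $\Lambda(\E e^{\gamma X}-1)\le\gamma$, and the inequality may be strict.

The motivating example is the service time of the tempered Erlang queue, whose Laplace transform is $(k\mu/(k\mu+\Psi(z)))^k$ (see Dhillon and Kataria (2025), Remark 4.1). If $0<\theta^\alpha<k\mu$, its moment generating function is finite at $\theta$ and infinite beyond it. Then $\gamma=\theta$ and \eqref{cramer} fails whenever
\begin{equation*}
\sum_{i=1}^l\lambda_i\Big(\Big(\frac{k\mu}{k\mu-\theta^\alpha}\Big)^{ik}-1\Big)\le\theta,
\end{equation*}
in particular at all sufficiently low arrival rates.

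\begin{theorem}\label{thmlight}
Let $D(v)=v$, and let $S$ have a finite exponential moment. Put
\begin{equation*}
b(s)=\frac1\gamma\log\frac1{1-e^{-\gamma s}},\qquad\Phi_0=\frac\gamma\lambda\exp\Big(\lambda\E\big(b(S)e^{\gamma U}(1-e^{-\gamma S})\big)\Big).
\end{equation*}
Then $\Phi_0<\infty$, and the following hold.

(i) For every policy $\pi$,
\begin{equation*}
\limsup_{t\to\infty}\frac{\Pr(T_\pi>t)}{\Pr(T_b>t)}\ge1\quad\text{and}\quad\limsup_{t\to\infty}\frac{\Pr(T_\pi>t)}{\Gb(t)}\ge\Phi_0.
\end{equation*}

(ii) If $\Gb(t-y)/\Gb(t)\to e^{\gamma y}$ for all $y$, then $\limsup_{t\to\infty}\Pr(T_b>t)/\Gb(t)=\Phi_0$.
\end{theorem}
\begin{proof}
Now $\xi=B$, so $W$, $V$ and the tagged batch are independent. The customers of a batch with $b(S_i)>x$ form an initial segment of it. By telescoping in \eqref{gdef}, we find that \eqref{Vmgf} becomes
\begin{equation}\label{Vflat}
\log\E e^{sV}=\int_0^\infty g_s(x)\,\dd x=\lambda\E\big(b(S)e^{sU}(1-e^{-sS})\big).
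\end{equation}
For fixed $s$, the product $b(S)(1-e^{-sS})$ is bounded by a multiple of $e^{-\gamma S}$, and $e^{-\gamma S}\le e^{-\gamma U/l}$. Since $\E e^{\gamma U}<\infty$, the quantity in \eqref{Vflat} is finite for $s\le\gamma+\gamma/l$. In particular, $\Phi_0=(\gamma/\lambda)\E e^{\gamma V}<\infty$.

Let $c$ be the localized cost \eqref{tent} of rate $\gamma$, with $\varepsilon<\gamma/l$. By the definition of $\gamma$, $\E c(W)$ is finite and tends to infinity with $M$.

\textit{Step 1: Lower bound.} Fix $K>0$. Apply Lemma \ref{lemcomp} with the boost function $\min\{b,K\}$, and denote the corresponding variables by $B^K$ and $V^K$. Take $\varphi(t)=\int_0^{t^+}c(x)\,\dd x$. By \eqref{slope},
\begin{equation*}
\frac{c(t)-1}{\gamma+\varepsilon}\le\varphi(t)\le\frac{c(t)}{\gamma-\varepsilon}.
\end{equation*}
The rate $\sigma$ is at most one and vanishes after $T_\pi$. So the left side of the inequality in Lemma \ref{lemcomp} is at most
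\begin{equation*}
\E\int_0^S\varphi(T_\pi+B^K-y)\,\dd y\le\frac{\E\big(c(T_\pi)e^{(\gamma+\varepsilon)B^K}(1-e^{-\gamma S})\big)}{(\gamma-\varepsilon)^2}\le\frac{e^{\varepsilon K}\,\E c(T_\pi)}{(\gamma-\varepsilon)^2}.
\end{equation*}
By \eqref{batch} and \eqref{PK}, its right side is
\begin{align*}
\E\int_0^S\varphi(W+V^K+U-y)\,\dd y&=\frac1\lambda\E\big(\varphi(W+V^K);W>0\big)\\
&\ge\frac{(\E c(W)-1)\,\E e^{(\gamma-\varepsilon)V^K}-1}{\lambda(\gamma+\varepsilon)}.
\end{align*}
Formula \eqref{Vflat} holds for $V^K$ with $\min\{b,K\}$ in place of $b$. Let $M\to\infty$, $\varepsilon\to0$ and $K\to\infty$, in this order. We get
\begin{equation}\label{flatlow}
\liminf_{\varepsilon\to0}\,\liminf_{M\to\infty}\frac{\E c(T_\pi)}{\E c(W)}\ge\Phi_0.
\end{equation}

\textit{Step 2: A pointwise bound for the boost policy.} By Lemma \ref{lemboost}, $T_b\le V+T^*$, where $T^*=(W-B)^++U$. A customer may now be late because of its own size, and we have assumed nothing about the shape of the tail of $S$. We use \eqref{PK} to express this contribution in terms of $\Gb$.

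Fix $A>\delta>0$, and let $x>A$. Then,
\begin{equation}\label{split}
\Pr(T^*>x)\le\E\big(\Gb(x-U+B);U\le A\big)+\Pr(W+U>x,\,U>A).
\end{equation}
Define
\begin{equation*}
I(x)=\E\Big(\int_0^S\one\{W+U-y>x\}\,\dd y;\,U>A\Big).
\end{equation*}
By \eqref{batch} and \eqref{PK}, we have
\begin{equation}\label{Iform}
I(x)=\frac{\Gb(x)}\lambda-\E\Big(\int_0^S\Gb(x-U+y)\,\dd y;\,U\le A\Big),\quad x\ge0.
\end{equation}
Suppose that $W+U>x$ and $U>A$. If $W+U-S\le x-\delta$, the integrals that define $I(x-\delta)$ and $I(x)$ differ by $\delta$. Otherwise, the former integral equals $S$, which exceeds $A/l$. Therefore,
\begin{equation}\label{bigpart}
\Pr(W+U>x,\,U>A)\le\frac{I(x-\delta)-I(x)}\delta+\frac{l\,\Gb(x-\delta)}{\lambda A}.
\end{equation}

Together, \eqref{split}--\eqref{bigpart} give $\Pr(T^*>x)\le\int\Gb(x-y)\,\nu(\dd y)$ for all $x>A$. Here $\nu$ is a finite signed measure on $(-\infty,A+\delta]$, and
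\begin{equation*}
\int e^{\gamma y}\nu(\dd y)=m_A+\frac{e^{\gamma\delta}-1}\delta\Big(\frac1\lambda-\frac{m_A}\gamma\Big)+\frac{le^{\gamma\delta}}{\lambda A},\qquad m_A=\E\big(e^{\gamma U}(1-e^{-\gamma S});U\le A\big).
\end{equation*}
This tends to $\gamma/\lambda$ when first $\delta\to0$ and then $A\to\infty$. Let $\nu_*$ be the convolution of $\nu$ with the law of $V$. Then $\int e^{\gamma y}\nu_*(\dd y)\to\Phi_0$ in the same limit, and $\int e^{sy}|\nu_*|(\dd y)<\infty$ for $0\le s\le\gamma+\gamma/l$. On conditioning on $V$, we obtain, for all real $t$,
\begin{equation}\label{point}
\Pr(T_b>t)\le\int\Gb(t-y)\,\nu_*(\dd y)+\big(1+|\nu|(\mathbb{R})\big)\Pr(V+A\ge t).
\end{equation}

\textit{Step 3: Proof of (i).} Integrate \eqref{point} against $c'(t)\,\dd t$ over $\mathbb{R}$. The last term contributes a multiple of $\E c(V+A)$, which is bounded in $M$. The first term contributes $\int\E c(W+y)\,\nu_*(\dd y)$. So, by \eqref{slope},
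\begin{equation*}
\limsup_{M\to\infty}\frac{\E c(T_b)}{\E c(W)}\le\int e^{\gamma y}\nu_*(\dd y)+\int e^{\gamma y}\big(e^{\varepsilon|y|}-1\big)|\nu_*|(\dd y).
\end{equation*}
Letting $\varepsilon\to0$, $\delta\to0$ and $A\to\infty$, we get
\begin{equation}\label{flatup}
\limsup_{\varepsilon\to0}\,\limsup_{M\to\infty}\frac{\E c(T_b)}{\E c(W)}\le\Phi_0.
\end{equation}
Suppose that $\Pr(T_\pi>t)\le C\Pr(T_b>t)$ for all $t\ge t_0$. Then $\E c(T_\pi)\le e^{(\gamma+\varepsilon)t_0}+C\,\E c(T_b)$. So \eqref{flatlow} and \eqref{flatup} force $C\ge1$. In the same way, if $\Pr(T_\pi>t)\le C\,\Gb(t)$ for all large $t$, then \eqref{flatlow} forces $C\ge\Phi_0$.

\textit{Step 4: Proof of (ii).} By Potter's bounds (see Bingham \textit{et al.} (1987), Theorem 1.5.6), the ratio $\Gb(t-y)/\Gb(t)$ is bounded by a multiple of $\max\{1,e^{(\gamma+\varepsilon)y}\}$, uniformly in $t\ge0$. Also, $1/\Gb(t)=O(e^{(\gamma+\varepsilon)t})$, so the last term in \eqref{point} is $o(\Gb(t))$. By dominated convergence,
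\begin{equation*}
\limsup_{t\to\infty}\frac{\Pr(T_b>t)}{\Gb(t)}\le\int e^{\gamma y}\nu_*(\dd y).
\end{equation*}
The right side can be made arbitrarily close to $\Phi_0$, and (i) gives the reverse inequality.
\end{proof}

\begin{remark}
The hypothesis of (ii) holds under \eqref{cramer}. For $l=1$ and class I sizes, Theorem \ref{thmlight} then gives the optimal constant of Yu and Scully (2024). The hypothesis also holds for the tempered service times above with $k=l=1$, at every stable load. Indeed, their density is completely monotone, so $\Gb$ is completely monotone (see Keilson (1978)) and hence log-convex.
\end{remark}

\begin{remark}
Return to the setting of Theorem \ref{thmstrong}, with $l=1$ and $S$ non-constant. Consider a policy that ignores the clock. Its real response time tail lies between $\Pr(\tau>Y(t))$ and $\Pr(\tau\ge Y(t))$. By Lemma \ref{lemq}, its tail constant relative to $q$ is at most $\limsup_{x\to\infty}e^{\gamma x}\Pr(\tau>x)$, with equality if the limit exists. For FCFS, this limit is $C_W\E e^{\gamma S}=C_W(1+\gamma/\lambda)$. Running the policy of Theorem \ref{thmlight} in operational time shows that $\Phi\le\Phi_0$. Jensen's inequality for the strictly concave function $x\log(1+1/x)$, applied to $e^{\gamma S}-1$, gives $\Phi_0<1+\gamma/\lambda$. Thus, for these queues the policy of Theorem \ref{thmstrong} has a strictly smaller tail constant than FCFS.
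\end{remark}

\end{document}
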